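\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Pb}{\bar{P}}

\begin{document}

\title{On the dispatch of storage fleets with partial availability: a short proof of the equivalence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a heterogeneous fleet of discharging batteries, each connected during part of a finite horizon, and a demand that never exceeds the connected power. Angeli, Dong and Strbac proved that feasibility of such a demand is equivalent to feasibility of an augmented demand for a permanently connected fleet, whose initial energies are determined by a fixed point. A short, self-contained proof is given here. It applies one elementary test to both fleets and uses no prior result on optimal dispatch. A fixed point is then constructed, for arbitrary measurable availability sets, by induction and the intermediate value theorem in place of Brouwer's theorem. The time-domain characterization of feasible demands and the equality of the two minimum unserved energies follow in a few lines.
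\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{leets} of small storage devices can support a power network, provided an aggregate request can be shared among them within their individual power and energy limits. For electric vehicles the task is complicated by the fact that each device is plugged in at different times.

The case of permanently connected devices is well understood. Reference \cite{pscc} shows that any feasible demand can be served by giving priority to the devices that could sustain their rated power for longest. This rule is known as the Greedy Greatest Discharge Duration First (GGDDF) policy. A short proof of its optimality is given in \cite[Theorem 2 and Remark 2]{cz}, a graphical description of the feasible demands in \cite{graphical}, and a unified account in \cite{phtr}.

Partial availability is treated by Angeli, Dong and Strbac \cite{ads}. They let devices discharge fictitiously while disconnected, and credit each of them in advance with exactly the energy so spent. The credits solve a fixed point equation. The main result, \cite[Theorem 1]{ads}, is that the original problem is feasible if and only if the resulting auxiliary problem, which has no availability constraints, is feasible. The same paper characterizes the feasible demands by linear inequalities. In discrete time, such inequalities can also be obtained from network flows \cite{gale} or generalized polymatroids \cite{mla}; these methods do not address the auxiliary fleet.

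The only earlier proof of the equivalence known to us is the one in \cite{ads}. One implication is obtained by splicing two schedules. The other rests on an identity between two feedback laws, checked case by case in an appendix, on the identification of their closed-loop flows, and on the optimality theorem of \cite{pscc}. Using \cite{cz} shortens the last step and leaves the others in place. The present paper makes the following contributions:
\begin{itemize}
\item It proves the equivalence without any of these steps. At a fixed point, the physical and the auxiliary schedule overdraw the same devices, and both use those devices only as a last resort. Hence each problem is feasible exactly when no device is overdrawn. As in \cite{ads}, demand is taken not to exceed the connected power. The entire proof is in Section~\ref{sec:main}.
\item It constructs a fixed point by splitting the fleet backwards in time. This replaces the continuity estimates and the use of Brouwer's theorem in \cite{ads}, and allows measurable availability sets rather than finite unions of intervals.
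\item It recovers the time-domain characterization and the result on unserved energy, \cite[Theorems 2 and 4]{ads}, from the same argument.
\end{itemize}

Several ideas are borrowed. Dividing a fleet according to its terminal state, and using the fact that GGDDF preserves the order of the devices, is done for full availability in \cite{cz,graphical}. It is also done in \cite[Appendix B]{ads}, to derive the linear inequalities once the equivalence has been established. Our observation is that this division, applied to both schedules at once, proves the equivalence itself. The construction of the fixed point follows the pattern of the proof of Hall's theorem by Halmos and Vaughan \cite{hv}; splitting along a tight set is also the basic step in Fujishige's decomposition of polymatroids \cite{fuji}. No result from these works is assumed.

\section{Problem formulation and main result}

\subsection{System description and objectives}

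Let $\cN$ be a set of $N\geq 1$ batteries and let $\cT=[0,T]$. Battery $j$ has rated power $\Pb_j>0$, initial energy $E_j(0)\geq 0$, initial time-to-discharge $x_j(0)=E_j(0)/\Pb_j$, and a measurable availability set $\cA_j\subseteq\cT$. Its connected power is
\[
a_j(t)=\begin{cases}\Pb_j & t\in\cA_j,\\ 0 & t\notin\cA_j.\end{cases}
\]
We write $v_R=\sum_{j\in R}v_j$ for $R\subseteq\cN$, $z^+=\max\{z,0\}$, and $\mu$ for Lebesgue measure. Signals are measurable, and constraints on them are understood almost everywhere. (The proof of Theorem~\ref{main} is unchanged if they are imposed at every instant.)

A signal $h$ on $\cT$ is \emph{feasible} for power caps $c_j(\cdot)$ and energy budgets $B_j$ if $h=w_{\cN}$ for some schedule $w$ with
\begin{equation}\label{admissible}
0\leq w_j(t)\leq c_j(t),\qquad \int_{\cT}w_j\,dt\leq B_j,\qquad j\in\cN.
\end{equation}
The set of signals feasible for caps $a_j$ and budgets $E_j(0)$ is denoted by $\mathcal{F}(E(0))$. Feasibility \emph{without availability constraints} from a state $z$ refers to caps $\Pb_j$ and budgets $\Pb_jz_j$. The objective is to decide whether a given demand $d:\cT\to[0,+\infty)$ lies in $\mathcal{F}(E(0))$. An obvious requirement is
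\begin{equation}\label{power}
d(t)\leq a_{\cN}(t),\qquad t\in\cT.
\end{equation}

\subsection{The GGDDF policy with availability sets}

For $x\in\mathbb{R}^N$, the connected powers ranked strictly and weakly above device $j$ are
\[
\alpha_j=\sum_{k:\,x_k>x_j}a_k(t),\qquad
\beta_j=\sum_{k:\,x_k\geq x_j}a_k(t).
\]
The policy of \cite[eq.~(12)]{ads} is $K_j(t,x,d)=\Pb_jr_j$, where the \emph{rate} of device $j$ is $r_j=\rho(\alpha_j,\beta_j,d)$ and
\[
\rho(\alpha,\beta,d)=\begin{cases}
1 & \beta\leq d,\\
(d-\alpha)/(\beta-\alpha) & \alpha\leq d<\beta,\\
0 & d<\alpha.
\end{cases}
\]
This definition makes sense for every real $d$, and it assigns a rate to disconnected devices too. It has two immediate properties:
\begin{gather}
x_j>x_i\ \text{ and }\ r_i>0\quad\Longrightarrow\quad r_j=1,\label{priority}\\
\sum_{j\in\cN}a_jr_j=\min\{d^+,a_{\cN}\}.\label{balance}
\end{gather}
In (\ref{priority}) the hypotheses give $\beta_j\leq\alpha_i\leq d$. In (\ref{balance}) each group of devices with equal state contributes $\min\{d^+,\beta\}-\min\{d^+,\alpha\}$, and these terms telescope.

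A \emph{solution} of the closed loop is an absolutely continuous function satisfying
\begin{equation}\label{loop}
\dot x_j(t)=-K_j(t,x(t),d(t))/\Pb_j,\qquad j\in\cN,
\end{equation}
almost everywhere; states are allowed to become negative. Each initial state gives exactly one solution (Appendix~\ref{app:flow}). In this section that fact serves only to make the map $\Lambda$ below well defined.

\subsection{Equivalence of the two dispatch problems}\label{sec:main}

Given $\lambda\in[0,1]^N$, let $\tilde x(\cdot)$ be the solution of (\ref{loop}) with
\[
\tilde x_j(0)=x_j(0)+\lambda_j\,\mu(\cT\setminus\cA_j),
\]
and let $r_j(t)$ be the rates along it. Following \cite{ads}, define $\Lambda_j(\lambda)$ as the mean value of $r_j$ over $\cT\setminus\cA_j$, or as $0$ if that set is null. At a fixed point of $\Lambda$, therefore,
\begin{equation}\label{fixed}
\tilde x_j(0)=x_j(0)+\int_{\cT\setminus\cA_j}r_j\,dt,\qquad j\in\cN.
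\end{equation}
The equivalence of items 1) and 2) below is \cite[Theorem 1]{ads}. Hypothesis (\ref{power}) is implicit there and cannot be omitted, as explained in Section~\ref{sec:power}.

\begin{theo}\label{main}
Let the availability sets be measurable and let $d\geq0$ satisfy (\ref{power}). Let $\bar\lambda$ be any fixed point of $\Lambda$, with associated solution $\tilde x(\cdot)$. The following are equivalent:
\begin{enumerate}
\item $d\in\mathcal{F}(E(0))$;
\item $\tilde d(t)=\sum_{j\in\cN}K_j(t,\tilde x(t),d(t))$ is feasible without availability constraints from $\tilde x(0)$;
\item $\tilde x_j(T)\geq0$ for all $j\in\cN$.
\end{enumerate}
\end{theo}

The proof consists of two applications of the following test.

\begin{lemma}\label{test}
Let $0\leq u_j\leq c_j$ be bounded signals, and let $S=\{j:\int_{\cT}u_j\,dt>B_j\}$ be the set of overdrawn devices. Suppose that, at each time,
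\begin{equation}\label{lastresort}
u_S(t)>0\quad\Longrightarrow\quad u_j(t)=c_j(t)\ \text{ for all }j\notin S.
\end{equation}
Then $u_{\cN}$ is feasible for caps $c_j$ and budgets $B_j$ if and only if $S=\emptyset$.
\end{lemma}

\begin{proof}
If $S=\emptyset$, then $u$ itself satisfies (\ref{admissible}). Conversely, let $w$ satisfy (\ref{admissible}) and $w_{\cN}=u_{\cN}$. Then $w_S\geq u_S$. This is clear when $u_S(t)=0$, and at other times (\ref{lastresort}) gives $w_{\cN\setminus S}\leq u_{\cN\setminus S}$. Hence $\int_{\cT}u_S\,dt\leq\int_{\cT}w_S\,dt\leq B_S$, which forces $S=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Consider the physical schedule $u_j=a_jr_j$ and the auxiliary schedule $\tilde u_j=\Pb_jr_j$. The first has total $d$, by (\ref{power}) and (\ref{balance}), and the second has total $\tilde d$. By (\ref{fixed}) and (\ref{loop}),
\[
E_j(0)-\int_{\cT}u_j\,dt=\Pb_j\tilde x_j(0)-\int_{\cT}\tilde u_j\,dt=\Pb_j\tilde x_j(T).
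\]
So the two schedules overdraw their respective budgets on the same set $S=\{j:\tilde x_j(T)<0\}$.

Take $i\in S$ and $j\notin S$. The gap $\tilde x_j-\tilde x_i$ is positive at time $T$. By (\ref{priority}), its derivative $r_i-r_j$ is non-positive wherever the gap is positive. The gap thus has no zero, since it could not rise after its last one, and so it is positive throughout $\cT$. By (\ref{priority}) again, $r_i(t)>0$ implies $r_j(t)=1$.

Hence (\ref{lastresort}) holds for $u$ with caps $a_j$, and for $\tilde u$ with caps $\Pb_j$. By Lemma~\ref{test}, each of 1) and 2) is equivalent to $S=\emptyset$, which is 3).
\end{proof}

When the three conditions hold, $u$ is an explicit feasible dispatch. With $\cA_j=\cT$ for all $j$, the theorem says that GGDDF serves every feasible demand. The result that \cite{ads} imports from \cite{pscc} is thus obtained as a special case.

\section{Discussion and interpretations}

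\subsection{Role of the power bound}\label{sec:power}

The proof in \cite{ads} uses, in both directions, the identity $\sum_ja_jr_j=d$, which is equation (13) of that paper. By (\ref{balance}), this identity is the same as (\ref{power}). Without it the equivalence fails. Take one battery with $\Pb_1=x_1(0)=1$ and $\cA_1=\cT=[0,1]$. Then $d\equiv2$ is not feasible, whereas $\tilde d\equiv1$ is.

A statement valid for every $d\geq0$ results if the augmented demand is defined as $d+\sum_{j:\,t\notin\cA_j}K_j$, the form used in \cite[Lemma 2]{ads}. Under (\ref{power}) this signal equals $\tilde d$. At times when (\ref{power}) fails, all rates are $1$ and the signal exceeds $\Pb_{\cN}$. So, if (\ref{power}) is violated, items 1) and 2) are both false.

\subsection{Construction of the fixed point}

Theorem~\ref{main} takes a fixed point as given. We now show how to obtain one.

\begin{theo}\label{existence}
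For any measurable availability sets and any measurable $d\geq0$, the map $\Lambda$ has a fixed point.
\end{theo}

The idea is to prescribe the energy that each device really delivers, and to build the trajectory backwards from a state where all devices are level. For $R\subseteq\cN$ let
\[
f_t(R)=\int_0^t\min\{d^+,a_R\}\,d\tau,
\]
the most that $R$ could contribute up to time $t$ with unlimited energy.

\begin{lemma}\label{backward}
Consider a fleet with measurable availability sets on $[0,s]$, $s\geq 0$, and a measurable $d:[0,s]\to\mathbb{R}$. Let $e\in\mathbb{R}^N$ satisfy
\begin{equation}\label{hall}
e_R\leq f_s(R)\ \text{ for all }R\subseteq\cN,\qquad e_{\cN}=f_s(\cN).
\end{equation}
Then (\ref{loop}) has a solution $y$ on $[0,s]$ with $y(s)=0$ whose rates satisfy $\int_0^sa_jr_j\,dt=e_j$ for all $j$.
\end{lemma}

The proof, an induction on $N$, is in Appendix~\ref{app:backward}. To apply the lemma we append a fictitious period, long enough for the devices to become level.

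\begin{proof}[Proof of Theorem~\ref{existence}]
Let $s=T+M$. On $(T,s]$ put $a_j=\Pb_j$ for all $j$ and $d=\Pb_{\cN}/2$. Define $\gamma$ by $E_{\cN}(0)+\gamma\Pb_{\cN}=f_T(\cN)$, and set $\kappa=\gamma+M/2$ and $e_j=E_j(0)+\kappa\Pb_j$. Then
\begin{align*}
f_s(R)-e_R={}&f_T(R)-E_R(0)-\gamma\Pb_R\\
&+\tfrac{M}{2}\min\{\Pb_R,\Pb_{\cN\setminus R}\}.
\end{align*}
This vanishes for $R=\emptyset$ and $R=\cN$, and is positive for every other $R$ once $M$ is large. Lemma~\ref{backward} then provides a solution $y$, and
\[
\Pb_jy_j(T)=\int_T^sa_jr_j\,dt=e_j-\int_0^Ta_jr_j\,dt.
\]
Shifting all states equally leaves the rates unchanged. Thus $\tilde x_j=y_j-\kappa$ solves (\ref{loop}) on $\cT$, with $\tilde x_j(T)=x_j(0)-\int_{\cA_j}r_j\,dt$. Adding $\int_{\cT}r_j\,dt$ to both sides gives (\ref{fixed}). The mean values of the $r_j$ over the sets $\cT\setminus\cA_j$ (zero for null sets) therefore form a fixed point.
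\end{proof}

The construction ends after $N-1$ splittings. Each involves a maximization over subsets, and we make no claim about running time.

\section{Time-domain characterization and unserved energy}

For measurable $\cW\subseteq\cT$ define
\[
V(\cW)=\int_{\cW}d\,dt-\sum_{j\in\cN}\Pb_j\min\{\mu(\cA_j\cap\cW),x_j(0)\}.
\]
The next statement is \cite[Theorem 2]{ads}. The set $\cW^*$ in its proof is the one chosen in \cite[Appendix B]{ads}.

\begin{theo}\label{cuts}
For measurable availability sets, a demand $d\geq0$ belongs to $\mathcal{F}(E(0))$ if and only if $V(\cW)\leq0$ for every measurable $\cW\subseteq\cT$.
\end{theo}

\begin{proof}
Any schedule $w$ that respects the caps $a_j$ and budgets $E_j(0)$ satisfies
\begin{equation}\label{weak}
\int_{\cT}(d-w_{\cN})^+dt\geq\int_{\cW}(d-w_{\cN})\,dt\geq V(\cW).
\end{equation}
This gives necessity. For sufficiency, the choice $\cW=\{t:d(t)>a_{\cN}(t)\}$ shows that (\ref{power}) holds. Take a fixed point, let $u$ and $S$ be as in the proof of Theorem~\ref{main}, and put $\cW^*=\{t:u_S(t)>0\}$. By (\ref{lastresort}),
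\[
\int_{\cW^*}d\,dt=\int_{\cT}u_S\,dt+\sum_{j\notin S}\Pb_j\,\mu(\cA_j\cap\cW^*).
\]
Consequently
\begin{equation}\label{strong}
V(\cW^*)\geq\int_{\cT}u_S\,dt-E_S(0)=D,
\end{equation}
where $D:=\sum_j\Pb_j(-\tilde x_j(T))^+$ is the total overdraft. Hence $D=0$, and $d$ is feasible by Theorem~\ref{main}.
\end{proof}

The left side of (\ref{weak}) is the \emph{unserved energy} of $w$. The same two inequalities give \cite[Theorem 4]{ads}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, the minimum unserved energy equals $D$, both for the original fleet with demand $d$ and for the auxiliary fleet with demand $\tilde d$.
\end{corollary}

\begin{proof}
By (\ref{weak}) and (\ref{strong}), no schedule leaves less than $D$ unserved. Scaling each $u_j$, $j\in S$, down to its budget leaves exactly $D$. These steps use only (\ref{lastresort}) and the values of the overdrafts, so they apply equally to $\tilde u$, with caps $\Pb_j$ and budgets $\Pb_j\tilde x_j(0)$.
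\end{proof}

\section{Example}

We illustrate the construction on the fleet of \cite[Section III-B]{ads}: $\Pb_1=\Pb_2=1$, $x(0)=(3,6)$, $\cA_1=[0,5]$ and $\cA_2=\cT=[0,12]$. Let $d=1$ on $[0,3]\cup[5,11]$ and $d=0$ elsewhere. The vector $e=(3,6)$ satisfies (\ref{hall}) with $s=12$, so no fictitious period is needed.

In the notation of Appendix~\ref{app:backward}, the set $H=\{1\}$ can be split off at any time $\sigma\in[3,12]$. The choice $\sigma=3$ gives $\tilde x(0)=(9,6)$ and $\bar\lambda=(6/7,0)$, the fixed point reported in \cite{ads}. The choice $\sigma=12$ gives $\tilde x(0)=(10,6)$ and a second fixed point, $\bar\lambda=(1,0)$. In both cases $\tilde x(12)=(0,0)$, so $d$ is feasible.

\section{Conclusions}

For demands within the connected power, the equivalence between a partially available fleet and its auxiliary counterpart has a simple cause: the fixed point makes the overdrawn devices of the two fleets coincide, and the policy already uses those devices as little as possible. The fixed point itself can be built by a finite recursion, for any measurable availability sets. The conjecture of \cite{ads} that iterating $\Lambda$ converges to a fixed point is not addressed here.

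\appendices

\section{Existence and uniqueness of solutions}\label{app:flow}

\emph{Existence.} The rates depend on the state only through the ranking of its components, ties included. Freeze the initial ranking and integrate the resulting measurable rates. Tied devices stay tied, so this solves (\ref{loop}) until two distinct levels first meet. Restart from there. The number of levels drops at each restart, so there are at most $N-1$ restarts.

\emph{Uniqueness.} We use the standard comparison argument for cooperative systems. The formula
\begin{equation}\label{rho}
\rho(\alpha,\beta,d)=\mu\{\theta\in[0,1]:(1-\theta)\alpha+\theta\beta\leq d\}
\end{equation}
shows that $\rho$ is non-increasing in $\alpha$ and in $\beta$. Let $x,y$ be solutions and $m=\max_j(x_j-y_j)$, a Lipschitz function. At almost every time, $\dot m=\dot x_i-\dot y_i$ for a maximizing index $i$. For this index, $x_k-x_i\leq y_k-y_i$ for all $k$. Thus $\alpha_i$ and $\beta_i$ are no larger at $x$ than at $y$, and $\dot m\leq0$. So $x(0)=y(0)$ implies $x\leq y$ componentwise, and by symmetry $x=y$.

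\section{Proof of Lemma~\ref{backward}}\label{app:backward}

Let $q=\rho(0,a_{\cN},d)$ be the common rate of the devices when all are level. By (\ref{balance}), $a_{\cN}q=\min\{d^+,a_{\cN}\}$. If $N=1$, take $y(t)=\int_t^sq\,d\tau$. Let now $N\geq2$ and assume the lemma for smaller fleets.

i) \emph{Finding a split.} Put $e_j(t)=e_j-\int_t^sa_jq\,d\tau$, so that $e_{\cN}(t)=f_t(\cN)$ for all $t$. The function
\[
g(t)=\max_{\emptyset\neq R\subsetneq\cN}\,[\,e_R(t)-f_t(R)\,]
\]
is continuous, and $g(s)\leq0$ by (\ref{hall}). Also $g(0)\geq0$, because $f_0=0$ and the $e_j(0)$ sum to zero. Choose $\sigma$ with $g(\sigma)=0$ and a set $H$ attaining the maximum there, and let $L=\cN\setminus H$.

ii) \emph{Solving the two parts.} On $[0,\sigma]$, the fleet $H$ with demand $d$ and targets $e_j(\sigma)$ satisfies (\ref{hall}). So does the fleet $L$ with demand $d-a_H$, since for $R\subseteq L$
\begin{align*}
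\int_0^\sigma\min\{(d-a_H)^+,a_R\}\,dt&=f_\sigma(H\cup R)-f_\sigma(H)\\
&\geq e_R(\sigma),
\end{align*}
with equality for $R=L$. Induction gives states $y_j$ and rates $r_j$ for both parts, with $y_j(\sigma)=0$ and $\int_0^\sigma a_jr_j\,dt=e_j(\sigma)$.

iii) \emph{Joining the parts.} When $d\geq a_H$ all rates in $H$ are $1$, and when $d<a_H$ all rates in $L$ are $0$. Hence, for $i\in H$ and $j\in L$, we have $r_i\geq r_j$ and
\begin{equation}\label{above}
y_i(t)-y_j(t)=\int_t^\sigma(r_i-r_j)\,d\tau\geq0.
\end{equation}
Let $r^*$ be the rates that the policy assigns to the whole fleet at $y(t)$. Since $\rho(\alpha,\beta,d-a_H)=\rho(\alpha+a_H,\beta+a_H,d)$, the rates $r$ are those it would assign if $H$ were ranked strictly above $L$. By (\ref{above}), $r_k^*=r_k$ unless $k$ is tied with a device of the other part.

If $i\in H$ is tied with $j\in L$, taking the tie into account can only increase $\beta_i$ and decrease $\alpha_j$, leaving $\alpha_i$ and $\beta_j$ unchanged. By (\ref{rho}),
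\[
r_j\leq r_j^*=r_i^*\leq r_i.
\]
By (\ref{above}), the times at which $y_i=y_j$ form an interval ending at $\sigma$, on which $r_i=r_j$ almost everywhere. Thus $r^*=r$ almost everywhere, and $y$ solves (\ref{loop}) on $[0,\sigma]$ for the whole fleet.

Finally, add the constant $\int_\sigma^sq\,d\tau$ to every $y_j$ on $[0,\sigma]$, and set $y_j(t)=\int_t^sq\,d\tau$ on $[\sigma,s]$. This is a solution with $y(s)=0$, along which device $j$ delivers $e_j(\sigma)+\int_\sigma^sa_jq\,d\tau=e_j$. \hfill$\square$

\end{document}
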